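# Learning near t-Manifolds with Polynomial Envelopes: A Short Proof

Claude

*Autonomous unpublished manuscript*

Wang et al. [1, Theorem 4] bound the risk of least squares over tensor neural networks (TNNs) when the inputs lie near a low-dimensional t-manifold. Their argument imports a random embedding theorem, a Whitney extension theorem, a ReLU approximation theorem based on bit extraction, and pseudo-dimension bounds. This note considers two questions: **(Q1)** whether the theorem has an elementary proof that avoids all four tools; and **(Q2)** whether such a proof keeps the constant polynomial in every dimension.

Both answers are positive, because *near a set covered by $N$ small balls, a smooth function is almost a maximum of $N$ polynomials*. A network can evaluate this maximum without locating its input, so no charts, partitions of unity or cell boundaries appear. Beyond textbook facts, the proof uses only Federer's inequality characterizing reach. It also replaces the effective dimension $p\log(cd)$ of [1] by $p$.

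Section A fixes the notation and reviews earlier proofs. Section B states the theorem, proves it in four steps, and discusses its scope.

## A Preliminaries and Related Works

### A.1 Preliminaries of Tensor Neural Networks

**Frequency Slices.** Let $M\in\mathbb R^{c\times c}$ be the orthogonal transform defining the t-product $*$ on $\mathbb K_c$. For $x\in\mathbb K_c^d$, write $x^{(k)}:=[Mx]_k\in\mathbb R^d$. Then
$$\|x\|^2=\sum_{k=1}^c\|x^{(k)}\|^2,\qquad (W*x)^{(k)}=W^{(k)}x^{(k)}.$$
The activation $\varrho$ acts by $\varrho(x)^{(k)}=(x^{(k)})_+$. As in [1, Appendix E], a TNN
$$f=A_{\mathcal D+1}\circ\varrho\circ A_{\mathcal D}\circ\cdots\circ\varrho\circ A_1,\qquad A_l(x)=W_l*x+b_l,$$
is therefore a list of $c$ real ReLU networks with the same layer widths, one for each slice. Its depth is $\mathcal D$, and its largest width is denoted by $\mathcal W$.

**Hypothesis Class.** Put $\Omega=[-1,1]^d$. Given layer widths and numbers $R,B\ge1$, let $\mathcal G_n$ consist of all fully connected ReLU networks $g:\Omega\to[-B,B]$ with these widths and with parameters in $[-R,R]$. Let $\mathcal F_n$ be the class of TNNs whose slices belong to $\mathcal G_n$. Every weight is trained. The parameter set is compact, so empirical risk minimizers exist. We take them to be measurable.

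**Hölder Functions.** For $\beta>0$, put $s=\lceil\beta\rceil-1$. The class $\mathcal H^\beta(B)$ consists of the functions on $\Omega$ whose partial derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B$. Let $P_a$ be the degree-$s$ Taylor polynomial of $F\in\mathcal H^\beta(1)$ at $a$. Taylor's formula gives
$$|F(z)-P_a(z)|\le \frac{\|z-a\|_1^s}{s!}\,\|z-a\|^{\beta-s}\le d^{\beta/2}\|z-a\|^\beta\qquad(z,a\in\Omega).\tag{1}$$

Throughout, $O(\cdot)$ and $C_\beta$ involve constants that depend only on $\beta$.

### A.2 Related Work

**Regression near Low-Dimensional Sets.** The proof in [1] applies the method of Jiao et al. [2] to each slice. For exact manifolds, the exponent $2\beta/(2\beta+p)$ was obtained with charts and partitions of unity [3, 4]. Nakada and Imaizumi [5] need only covering numbers. They localize Taylor polynomials to cubes, sort the cubes into separated families, and take a maximum over the families. Their size bound is at least exponential in $d$.

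A cover at a single scale also accommodates thin neighborhoods [6, 7], so the exponent obtained below is not new. The proof of Nagler and Langer [7] uses grid localization, a memorization network and median smoothing, and does not track the dependence on dimension. Nagler [8] simplifies these types of components and obtains polynomial constants on the full cube. Our construction needs none of them.

**Envelope Representations.** Writing a Lipschitz function as a supremum of cones goes back to McShane [9]. The closest antecedent of our approach is Balázs [10], who restricts this supremum to a finite cover and obtains intrinsic-dimension rates for Lipschitz regression. Lemma 3 extends that device to every $\beta$. It uses a polynomial penalty, so that all pieces share one feature map. For $\beta=2$, it is the familiar description of a semiconvex function by paraboloids.

**Standard Ingredients.** The squaring network is Yarotsky's [11]. Lemma 1 is an exponential-moment argument in the tradition of Barron [12], with the offset symmetrization of Liang, Rakhlin and Sridharan [13]. Lemma 2 is a form of the volume estimate of Niyogi, Smale and Weinberger [14]. Lemma 5 is the usual discretization of weights, as in [15]. We include proofs of all four.

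## B Theoretical Analysis for Learning near a t-Manifold

We address **Q1** and **Q2** together by giving an explicit answer to the following question.

*How large is the risk of a least-squares TNN whose inputs lie within distance $\rho$ of a $p$-dimensional t-manifold?*

**Theoretical Setup and Main Theorem.** Let $\mathcal M\subset\mathbb K_c^d$ be a compact t-manifold of dimension $p\ge1$, and let $\mathcal M_\rho$ be its closed $\rho$-neighborhood, where $\rho\ge0$. In terms of slices, the setting of [1, Theorem 4] is as follows.

- **(A1)** Each $\mathcal M_k=\{x^{(k)}:x\in\mathcal M\}$ is a compact $p$-dimensional $C^1$ submanifold of $\mathbb R^d$ without boundary, with reach at least $\tau>0$ and volume at most $V$. The slices of $\mathcal M_\rho$ lie in $\Omega$.
- **(A2)** The target satisfies $f_0(x)^{(k)}=f_{0,k}(x^{(k)})$ with $f_{0,k}\in\mathcal H^\beta(B)$.
- **(A3)** The inputs $x_1,\dots,x_n$ are i.i.d. from a law $\nu$ on $\mathcal M_\rho$. The responses are $y_i=f_0(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2I_c)$ and independent of the inputs.

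The choice of $\Omega$ only fixes the scale. We may assume $B,V\ge1$.

Let $r$ be the least power of two with $r\ge\max(2,\beta)$, and set
$$q=(2d+2)^r,\quad N=\big\lceil Vn^{p/(2\beta+p)}\big\rceil,\quad R=B(15dn)^r,\quad J=\lceil3\log(2rRn)\rceil .$$
The hidden layers defining $\mathcal G_n$ and $\mathcal F_n$ are $J\log_2r+1$ layers of width $3q$, followed by $J$ blocks of widths $(N+3q,\,3q,\,3q)$. Thus
$$\mathcal W=N+3q,\qquad \mathcal D=O(\Lambda),\qquad\text{where }\Lambda:=\log(2dnBV).$$

**Theorem 1 (Risk Bound near a t-Manifold).** *Under (A1)–(A3), for every $n\ge1$, any minimizer $\hat f_n$ of $\sum_i\|y_i-f(x_i)\|^2$ over $\mathcal F_n$ satisfies*
$$\mathbb E\|\hat f_n-f_0\|_{L^2(\nu)}^2\le C_\beta\,c\,\Big(K\,n^{-\frac{2\beta}{2\beta+p}}+B^2d^\beta\rho^{2\beta}\Big),\tag{2}$$
*where*
$$K=B^2p^\beta(d^\beta+\tau^{-2\beta})+(B^2+\sigma^2)\,V d^{2r}\Lambda^3 .$$
*In particular, if $p_{\rm eff}\ge p$ and $\rho\le n^{-1/(2\beta+p_{\rm eff})}$, then*
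$$\mathbb E\|\hat f_n-f_0\|_{L^2(\nu)}^2\le C\,n^{-\frac{2\beta}{2\beta+p_{\rm eff}}},\tag{3}$$
*where, for fixed $(\beta,\sigma,\tau,V)$, the constant $C$ is bounded by a polynomial in $(p,B,c,d,\log n)$.*

**Remark 1 (Comparison with the Original Statement).** Taking $p_{\rm eff}=p\log(cd)$ in (3) gives [1, Theorem 4]. This value is at least $p$ once $cd\ge3$. In all cases, the symbol stands in [1] for the dimension $O(p\log(cd))$ of a space in which the slices embed, and that dimension is at least $p$. In terms of the architecture, the condition $\rho\le\mathcal W^{-1/p}$ suffices.

The proof in [1] allows $\rho$ of order $n^{-\beta/(2\beta+p_{\rm eff})}$, which (2) covers for $\beta\ge1$. For $\beta<1$, that proof also uses a Lipschitz bound on $f_0$. For Lipschitz targets, (2) with $\beta=1$ covers the same radius.

The proof has four steps.

1. *Risk decomposition:* bound the risk by an approximation error and an entropy.
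2. *Polynomial envelope:* approximate the target by a maximum of $N$ polynomials.
3. *Network realization:* evaluate this maximum within $\mathcal G_n$.
4. *Entropy control:* round the weights.

### B.1 Learning with Polynomial Envelopes

All lemmas in this subsection concern a single real slice.

**Step 1: Risk Decomposition.** One exponential moment controls both the random design and the noise, so no truncation is needed.

**Lemma 1 (Oracle Inequality).** *Let $\mathcal G$ be a class of continuous functions $\Omega\to[-B,B]$. Suppose that for any $2n$ points there is a subset of $\mathcal G$ of size at most $e^H$ that approximates every $g\in\mathcal G$ within $B/n$, uniformly on these points. Let $y_i=g_0(z_i)+\varepsilon_i$, where $|g_0|\le B$ and the variables $z_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. Then a least-squares estimator $\hat g\in\mathcal G$ satisfies*
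$$\mathbb E\|\hat g-g_0\|_{L^2(\mu)}^2\le4\inf_{g\in\mathcal G}\|g-g_0\|_{L^2(\mu)}^2+\frac{16(B^2+\sigma^2)(H+2)}n .$$

*Proof.* Let $z_1',\dots,z_n'$ be an independent sample from $\mu$. With $u=g-g_0$, define
$$\Delta(g)=\frac1n\sum_{i=1}^n\Big(\tfrac14u(z_i')^2-\big[u(z_i)^2-2\varepsilon_iu(z_i)\big]\Big).$$
The average of the brackets is the empirical risk of $g$ minus that of $g_0$. It is minimized by $\hat g$, and it has mean $\|u\|_{L^2(\mu)}^2$ for fixed $g$. Hence
$$\tfrac14\mathbb E\|\hat g-g_0\|_{L^2(\mu)}^2\le\inf_g\|g-g_0\|_{L^2(\mu)}^2+\mathbb E\sup_g\Delta(g).\tag{4}$$

Condition on the unordered pairs $\{z_i,z_i'\}$. Their orderings are then independent and uniform. Put $\lambda=1/(4B^2+4\sigma^2)$, fix $g$, and let $a_i,b_i\in[0,1]$ be the values of $\lambda u^2$ on the $i$-th pair. For real $v$ we have $\mathbb E e^{2\lambda\varepsilon_iv}=e^{2\lambda^2\sigma^2v^2}\le e^{\lambda v^2/2}$. Therefore, conditionally,
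$$\mathbb E e^{n\lambda\Delta(g)}\le\prod_{i=1}^n\tfrac12\big(e^{a_i/4-b_i/2}+e^{b_i/4-a_i/2}\big)\le1 .$$
The last inequality holds because each factor is convex in $(a_i,b_i)$ and is at most $1$ at the four corners of $[0,1]^2$.

By Jensen's inequality, the maximum of $\Delta$ over the approximating subset has conditional mean at most $H/(n\lambda)$. Replacing $g$ by its approximant changes $\Delta$ by at most $(5B^2+2Bn^{-1}\sum_i|\varepsilon_i|)/n$, which has mean at most $2/(n\lambda)$. Thus $\mathbb E\sup_g\Delta(g)\le(H+2)/(n\lambda)$, and (4) gives the claim. $\square$

**Step 2: Polynomial Envelope.** The geometry enters only through the number of balls needed to cover a slice.

**Lemma 2 (Covering a Slice).** *For $0<\eta\le\tau$, the set $\mathcal M_k$ is covered by at most $V(\sqrt p/\eta)^p$ balls of radius $2\eta$ with centers in $\mathcal M_k$.*

*Proof.* Fix $a\in\mathcal M_k$, and let $\pi(z)$ be the orthogonal projection of $z-a$ onto the tangent space $T_a$. Federer's inequality [16, Theorem 4.18] states that
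$$\operatorname{dist}(z-a,T_a)\le\|z-a\|^2/(2\tau)\qquad(z\in\mathcal M_k).$$
Hence $\|\pi(z)\|\ge\|z-a\|/2$ on the closure of $U_a=\{z\in\mathcal M_k:\|z-a\|<\eta\}$. So $\pi(\partial U_a)$ misses the open disc of radius $\eta/2$ in $T_a$, and the only zero of $\pi$ in $U_a$ is the regular point $a$. The mod 2 degree of $\pi$ over this disc is therefore $1$, and $\pi(U_a)$ contains the disc.

The disc contains an open cube of side $\eta/\sqrt p$, and $\pi$ is $1$-Lipschitz. Thus $\operatorname{vol}U_a\ge(\eta/\sqrt p)^p$. Now take a maximal $2\eta$-separated set of centers. The balls of radius $2\eta$ cover $\mathcal M_k$, and the sets $U_a$ are disjoint. $\square$

The next lemma is the main idea. Each Taylor polynomial is bent downward, so that it cannot exceed the target appreciably even far from its center. Write $|Q|_1$ for the sum of the absolute values of the coefficients of a polynomial $Q$.

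**Lemma 3 (Maximum of Penalized Taylor Polynomials).** *Let $F\in\mathcal H^\beta(1)$, $h\ge1/n$ and $a_1,\dots,a_N\in\Omega$. Define*
$$Q_j(z)=P_{a_j}(z)-d^{\beta/2}h^{\beta-r}\|z-a_j\|^r .$$
*These are polynomials of degree at most $r$ with $|Q_j|_1\le(5dn)^r$. At every $z\in\Omega$ within distance $h$ of some $a_j$,*
$$\big|\max_jQ_j(z)-F(z)\big|\le2d^{\beta/2}h^\beta .$$

*Proof.* Put $u_j=\|z-a_j\|/h$. By (1),
$$-u_j^\beta-u_j^r\ \le\ \frac{Q_j(z)-F(z)}{d^{\beta/2}h^\beta}\ \le\ u_j^\beta-u_j^r .$$
The right side is at most $1$ for every $j$, since $r\ge\beta$. The left side is at least $-2$ when $u_j\le1$. This proves the error bound.

Since $r$ is even, $Q_j$ is a polynomial. The norm $|\cdot|_1$ is submultiplicative, and each coordinate of $z-a_j$ has norm at most $2$. Hence
$$|Q_j|_1\le\sum_{i\le s}\frac{(2d)^i}{i!}+d^{r/2}n^r(4d)^{r/2}\le(3d)^r+(2dn)^r\le(5dn)^r.\qquad\square$$

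**Step 3: Network Realization.** All the $Q_j$ are linear combinations of the same $q$ powers, so these powers are computed only once. We then find the maximum by a bisection-type search. This never places two wide layers next to each other, which keeps the number of parameters per layer linear in $N$. Write $\operatorname{clip}(m)=\min(m_+,1)$.

**Lemma 4 (Evaluating an Envelope).** *Let $Q_1,\dots,Q_N$ be polynomials of degree at most $r$ with $|Q_j|_1\le(5dn)^r$. There is a function $t:\Omega\to[0,1]$ such that $B(2t-1)\in\mathcal G_n$ and*
$$\big|t-\operatorname{clip}(\max_jQ_j)\big|\le1/n\quad\text{on }\Omega .$$

*Proof.* *Step 1): Powers.* For $\xi\in[-1,1]$, define
$$\xi_0=\xi,\qquad v_0=1,\qquad \xi_{i+1}=2|\xi_i|-1,\qquad v_{i+1}=v_i-4^{-i}(1-|\xi_i|).$$
By induction, $|\xi_i|\le1$ and $v_i=\xi^2+4^{-i}(1-\xi_i^2)$. The $v_i$ decrease, so they lie in $[0,1]$, and $|v_J-\xi^2|\le4^{-J}$.

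The triples $((\xi_i)_+,(-\xi_i)_+,v_i)$, $0\le i<J$, form $J$ ReLU layers with parameters in $[-2,2]$, and $v_J$ is affine in the last triple. Compose $\log_2r$ copies of this network. Each squaring at most doubles the previous error and adds $4^{-J}$. The result is a map $\psi:[-1,1]\to[0,1]$ with $|\psi(\xi)-\xi^r|\le r4^{-J}$.

*Step 2): Shared features.* Let $\theta_1,\dots,\theta_q:\Omega\to[-1,1]$ be the averages of all $r$-tuples from $\{\pm1,\pm z_1,\dots,\pm z_d\}$. A monomial of degree at most $r$ is a product of $r$ factors $u_i\in\{1,z_1,\dots,z_d\}$. The polarization identity gives
$$u_1\cdots u_r=\frac{r^r}{2^rr!}\sum_{e\in\{\pm1\}^r}e_1\cdots e_r\Big(\frac{e_1u_1+\dots+e_ru_r}r\Big)^r .$$
Since $r^r/r!\le3^r$, we can write $Q_j=\sum_lw_{jl}\theta_l^r$ with $\sum_l|w_{jl}|\le R$.

Use the first $J\log_2r+1$ layers to compute and store $\Phi=(\psi(\theta_l))_{l\le q}$. Then $\ell_j:=\langle w_j,\Phi\rangle$ satisfies $|\ell_j-Q_j|\le rR4^{-J}$.

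*Step 3): The maximum.* Put $m=\max_j\ell_j$, $\delta_i=\frac13(\frac23)^i$, and
$$t_0=0,\qquad t_{i+1}=t_i+\min\Big\{\delta_i,\ \sum_{j=1}^N(\ell_j-t_i-\delta_i)_+\Big\}.$$
Since $\sum_i\delta_i=1$, all $t_i$ lie in $[0,1]$. We claim that
$$t_i\le\operatorname{clip}(m)\le t_i+3\delta_i .\tag{5}$$
This is true for $i=0$. The iterate increases only if $m>t_i+\delta_i\ge t_{i+1}$, which preserves the left inequality. If $\operatorname{clip}(m)\le t_i+2\delta_i$, the right inequality is preserved because $3\delta_{i+1}=2\delta_i$. Otherwise $m>t_i+2\delta_i$, so $t_{i+1}=t_i+\delta_i$, and it is again preserved.

With $t=t_J$, (5) and Step 2) give
$$\big|t-\operatorname{clip}(\max_jQ_j)\big|\le(2/3)^J+rR4^{-J}\le2rRe^{-J/3}\le1/n .$$

Each iteration fits in one block. The wide layer computes the $N$ terms $(\ell_j-t_i-\delta_i)_+$. The next layer computes $(\delta_i-\Sigma)_+$, where $\Sigma$ is their sum. The third stores $t_{i+1}=t_i+\delta_i-(\delta_i-\Sigma)_+$. The nonnegative values $\Phi$ and $t_i$ are copied forward by $q+1$ units, and unused weights are set to zero. All parameters, including those of the output $B(2t-1)$, lie in $[-R,R]$. $\square$

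**Step 4: Entropy Control.** It remains to count the networks in $\mathcal G_n$ at resolution $1/n$.

**Lemma 5 (Rounding the Weights).** *The class $\mathcal G_n$ satisfies the hypothesis of Lemma 1 with $H=O(q^2N\Lambda^3)$.*

*Proof.* Every affine map in the architecture has input or output dimension at most $3q$. The number of parameters is therefore
$$\mathcal S\le4q\mathcal W(\mathcal D+1)=O(q^2N\Lambda).$$
Put $G=(\mathcal W+1)R$. On $\Omega$, the entries of layer $l$ are bounded by $G^l$. If every parameter changes by at most $\zeta$ within $[-R,R]$, the largest change $e_l$ in layer $l$ satisfies $e_l\le Ge_{l-1}+\zeta G^l$. Hence $e_l\le l\zeta G^l\le\zeta(2G)^l$.

Take $\zeta=n^{-1}(2G)^{-\mathcal D-1}$ and divide $[-R,R]^{\mathcal S}$ into cubes of side at most $\zeta$. Choose one network from each cube that contains the parameters of a member of $\mathcal G_n$. These networks approximate $\mathcal G_n$ within $1/n\le B/n$ on all of $\Omega$. The logarithm of their number is at most
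$$\mathcal S\log\lceil2R/\zeta\rceil\le\mathcal S(\mathcal D+2)\log(2nG)=O(\mathcal S\Lambda^2).\qquad\square$$

### B.2 Final Proof of the Main Theorem

*Proof of Theorem 1.* Since $M$ is orthogonal, the empirical loss and the risk are sums over slices, and each slice has $\mathcal N(0,\sigma^2)$ noise. The class $\mathcal F_n$ is a product of $c$ copies of $\mathcal G_n$. Each slice of $\hat f_n$ is therefore a least-squares estimator over $\mathcal G_n$, and it suffices to bound the risk for a fixed $k$.

Put $\eta=\sqrt p\,n^{-1/(2\beta+p)}$. If $\eta>\tau$, the risk of the slice is at most
$$4B^2\le4B^2(\eta/\tau)^{2\beta}\le4Kn^{-2\beta/(2\beta+p)}.$$

Otherwise, Lemma 2 covers $\mathcal M_k$ by $N$ balls of radius $2\eta$, with repetitions if necessary. Every point of the $k$-th slice of $\mathcal M_\rho$ is within $h:=2\eta+\rho$ of a center, and $h\ge1/n$.

The function $F=(f_{0,k}+B)/(2B)$ belongs to $\mathcal H^\beta(1)$. It takes values in $[0,1]$, so clipping an approximation of $F$ cannot increase the error. Lemmas 3 and 4 thus provide $g\in\mathcal G_n$ with
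$$|g-f_{0,k}|\le2B\big(2d^{\beta/2}h^\beta+1/n\big)$$
on that slice of $\mathcal M_\rho$. By Lemmas 1 and 5, the risk of the slice is
$$O\Big(B^2d^\beta\big(\eta^{2\beta}+\rho^{2\beta}\big)+(B^2+\sigma^2)\,q^2\Lambda^3\,\frac Nn\Big).$$
Here $\eta^{2\beta}=p^\beta n^{-2\beta/(2\beta+p)}$, $N/n\le2Vn^{-2\beta/(2\beta+p)}$ and $q=O(d^r)$. Summing over $k$ proves (2), and (3) follows. $\square$

**Discussion on Unbounded Weights.** The bound $R$ makes Lemma 5 elementary, but the result does not depend on it. A ReLU architecture with $\mathcal S$ unrestricted parameters and depth $\mathcal D$ has pseudo-dimension $P=O(\mathcal S\mathcal D\log\mathcal S)$ [17]. By [18, Theorem 12.2], a $[-B,B]$-valued class of pseudo-dimension at most $P$ satisfies the hypothesis of Lemma 1 with $H=O(P\log(2n))$. Using these facts in place of Lemma 5 gives (2) for any minimizer over the class with unrestricted weights, with $\Lambda^4$ in place of $\Lambda^3$.

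**Discussion on Smoothness.** Apart from the bound $|f_{0,k}|\le B$, the proof uses (A2) only through bounded Taylor coefficients and through (1), with $a\in\mathcal M_k$ and $z$ in the slice of $\mathcal M_\rho$. A target given only on $\mathcal M_\rho$ with these properties needs no extension.

When $\rho=0$, this includes targets that are $C^\beta$ in the local graph coordinates of $\mathcal M_k$. Their Taylor polynomials in the tangential coordinates handle nearby pairs of points, and boundedness handles the other pairs. The constant $B$ then depends on the chosen finite atlas.

**Discussion on Constants.** The prefactor in (2) is polynomial, as [1, Theorem 4] requires. Its degree in $d$ grows with $\beta$, and random projection [2] gives a lower degree at the cost of a worse exponent in $n$. We also use a single architecture of logarithmic depth. The longer constructions in [7, 8] allow flexible width-to-depth ratios and have fewer logarithmic factors.
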